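# The worst-case sample size of greedy screening for multilinear interactions among normal predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening by inverse regression looks for an interacting predictor through its own conditional distribution given the response, at a cost linear in the number $p$ of predictors. We determine how weak this marginal evidence can be. The predictors are independent standard normal variables, the regression function is a multilinear polynomial in $s$ of them, and the noise is normal with standard deviation at most half the interquartile range of the regression function. For large $s$, the worst-case dependence between the response and the most informative single predictor is $\exp\{-\Theta(L_s)\}$, where $L_s=s^{2/3}/(\log s)^{4/3}$. A random polynomial with stable coefficients attains this order, and an entropy argument shows that no smaller order is possible. When $p\ge s^4$, it follows that $\exp\{\Theta(L_s)\}\log p$ observations are necessary and sufficient, in the worst case, to find one relevant predictor by a greedy rule that admits at most $\sqrt s$ predictors per step for at most $\sqrt p$ steps.

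## 1 Introduction

A direct search for an interaction of order $s$ among $p$ predictors involves about $p^s$ candidates. Jiang and Liu (2014) proposed to avoid this search by modeling the predictors given a sliced response. In the model $Y=X_1X_2+\epsilon$, for example, $X_1$ is uncorrelated with $Y$, but its variance changes from slice to slice. Their procedure, Siri, uses such changes for independence screening in the manner of Fan and Lv (2008), and for stepwise selection. Its guarantees assume that the relevant predictors are detectable one at a time with a specified signal strength. How much of that assumption follows from the presence of a strong interaction?

Consider the classical interaction model, in which the regression function $f$ is a linear combination of products of distinct predictors. With independent standard normal predictors,

$$\operatorname{Cov}(X_j^2,Y^2)=2E\{(\partial f/\partial x_j)^2\}. \tag{1}$$

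Thus no relevant predictor is independent of the response. Correlations with the squared response were used by Andoni et al. (2014) and Fan et al. (2016). For a centered response driven by $s$ predictors and moderate noise, (1) and hypercontractivity give a correlation of at least $e^{-O(s)}$ for some $j$. This is the best general bound that we know from earlier arguments.

Related work mostly holds the regression function fixed while $p$ grows. Chen and Meka (2020) showed that thresholding the response reveals a relevant direction of a low-rank Gaussian polynomial, with a constant obtained by compactness. Joshi et al. (2024) and Damian et al. (2025) characterized the power of $p$ needed by broad classes of algorithms, with constants that depend on the link. These results do not determine how the signal decays with the order of the interaction. Functions that are nearly independent of every small set of inputs have been studied on the Boolean cube (Dachman-Soled et al., 2015). There the product of all inputs has this property exactly, which (1) forbids for normal inputs.

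We show that the worst-case signal is $\exp\{-\Theta(L_s)\}$, where

$$L_s=(s/\log^2 s)^{2/3},$$

provided that the noise does not exceed the spread of the regression function. The example applies to every marginal statistic, including distance correlation (Li et al., 2012) and Kolmogorov-type filters (Mai and Zou, 2015). It therefore limits what any refinement of Siri's statistic or slicing scheme can achieve. The matching guarantee improves $e^{-O(s)}$ to a subexponential bound and needs only two slices.

Section 2.1 gives the example, Section 2.2 the matching guarantee, and Section 2.3 the resulting sample sizes. Section 3 discusses what remains open. All proofs are in Appendix A.

## 2 Marginal evidence in a multilinear interaction model

Let $X\sim N(0,I_p)$ and $\epsilon\sim N(0,1)$ be independent, and let

$$Y=f(X_{\mathcal G})+\sigma\epsilon,\qquad |\mathcal G|=s,\quad \sigma\ge0, \tag{2}$$

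where the polynomial $f$ has degree at most one in each variable. A predictor is *relevant* if $f$ depends on it. For $j\in\mathcal G$ we write $Y=h_j+g_jX_j$, where $g_j=\partial f/\partial x_j$ and the pair $(g_j,h_j)$ is independent of $X_j$.

**Condition 1.** The polynomial $f$ is not constant, and there is a number $m$ such that $P\{f(X_{\mathcal G})\ge m+\sigma\}\ge1/4$ and $P\{f(X_{\mathcal G})\le m-\sigma\}\ge1/4$.

In other words, the interquartile range of the regression function is at least $2\sigma$. Noiseless models are included.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $s$ exceeds a sufficiently large absolute constant $s_0$. Mutual information is denoted by $I(\cdot\,;\cdot)$, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

### 2.1 A strong interaction with little marginal evidence

**Theorem 1.** For every $s\ge s_0$ there is a multilinear polynomial $f$ in $s$ variables such that model (2) with $\sigma=1$ has the following properties.

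(a) $P(|g_j|\ge5)\ge0.9$ for every $j\in\mathcal G$, and Condition 1 holds.

(b) $I(X_{\mathcal A};Y)\le e^{-cL_s}$ for every set $\mathcal A$ of at most $\sqrt s$ predictors.

By (a), a unit change in any relevant predictor moves the regression function by at least five noise standard deviations on 90% of the population.

**Remark 1.** Let $Z$ be the slice label under any slicing of $Y$. Let $v_h$ be the residual variance from the linear regression of $X_j$ on $X_{\mathcal A}$ within slice $h$. The population value of Siri's augmented statistic is

$$\bar l^{\,\rm aug}_{j|\mathcal A}=-\sum_hP(Z=h)\log v_h .$$

The normal distribution maximizes entropy for a given variance, so this is at most $2I(X_j;Z\mid X_{\mathcal A})\le 2I(X_{\mathcal A\cup\{j\}};Y)$. In the example it is therefore at most $2e^{-cL_s}$ whenever $|\mathcal A|+1\le\sqrt s$, however the slices are chosen.

### 2.2 A matching guarantee

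Define

$$K_j=\sup_{t,y}\big|P(X_j\le t,\,Y\le y)-\Phi(t)P(Y\le y)\big|.$$

This measure of dependence (Blum et al., 1961) compares the distributions of $X_j$ in the two slices $\{Y\le y\}$ and $\{Y>y\}$. It vanishes for irrelevant predictors.

**Theorem 2.** For $s\ge s_0$, every model (2) that satisfies Condition 1 has

$$\max_{j\in\mathcal G}K_j\ge e^{-CL_s}.$$

Pinsker's inequality gives $I(X_j;Y)\ge2K_j^2$. Hence the infima of $\max_jK_j$ and of $\max_jI(X_j;Y)$ over these models are both $\exp\{-\Theta(L_s)\}$.

**Remark 2.** The exponent comes from balancing two errors. We construct a random polynomial with $\alpha$-stable coefficients whose value has the same distribution at every point of $[-T,T]^s$. A predictor leaves $[-T,T]$ with probability about $e^{-T^2/2}$. The values at two independent points are independent up to an error $\exp(-cs\alpha^2/T^{1+\alpha})$. The best choice is $\alpha\asymp1/\log T$, and the two exponents then balance at $T^2\asymp L_s$.

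### 2.3 Sample sizes for screening and stepwise selection

**Definition 1.** A *greedy rule of width $k$ and length $d$* runs for at most $d$ steps. At each step it scores every ordered $k$-tuple of predictors not yet admitted, and admits the best tuple, breaking ties uniformly at random. The score is any measurable function of the observed responses, the data columns already admitted and the $k$ candidate columns. It may depend on the step and on $f$, but not on the labels of the predictors.

Marginal screening, iterated screening and forward selection with backward deletion all have width one. Their length is the number of distinct predictors ever retained or added. In particular, the definition covers Siri and its screening versions.

**Theorem 3.** Let $s\ge s_0$ and $p\ge s^4$, and suppose that $n$ independent observations are drawn from model (2).

(a) In the model of Theorem 1, if $n\le e^{cL_s}\log p$, then any greedy rule of width at most $\sqrt s$ and length at most $\sqrt p$ admits a relevant predictor with probability at most $1/4$.

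(b) Under Condition 1, if $n\ge e^{CL_s}\log p$, then the predictor with the largest sample value of $K_j$ is relevant with probability at least $1-1/p$.

(c) In the model of Theorem 1, if $n\ge Cs\log p$, then an exhaustive search that knows $f$ recovers $\mathcal G$ with probability at least $1-1/p$.

The rule in (b) has width and length one, and its cost is linear in $p$. By (a), scoring all tuples of size up to $\sqrt s$ can improve only the constant in the worst-case exponent. The rules in (a) may also know $f$, so the gap between (a) and (c) is due to the greedy search.

## 3 Conclusions

For multilinear interactions among independent normal predictors, Condition 1 guarantees that some predictor is marginally detectable. The worst-case strength of that evidence is $\exp\{-\Theta(s^{2/3}/\log^{4/3}s)\}$, and no change of marginal statistic improves this order.

The results are asymptotic in $s$. The example is a dense, heavy-tailed polynomial obtained by a random construction, so it does not conflict with Siri's good performance on low-order interactions. Theorem 2 concerns the first relevant predictor and uses its whole conditional distribution. We do not know whether conditional means and variances alone attain the same order.

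## A Proof of Theorems

We take $\mathcal G=\{1,\dots,s\}$ and write $f(X)$ for $f(X_{\mathcal G})$. The letter $N$ denotes a standard normal variable, and $\log_+=\max(\log,0)$.

### A.1 Proof of Theorem 1

Put $L=L_s$, $T=\sqrt L$ and $\alpha=1/\log s$. Then $s\alpha^2/T=L$ and $T^{-\alpha}\ge e^{-1/3}$. For $\theta$ uniform on $(-\pi,\pi)$, define the random affine function

$$\ell_\theta(x)=\frac{x/T-\cos\theta}{b\sin\theta},\qquad b^\alpha=E|\cot\theta|^\alpha=\frac1{\cos(\pi\alpha/2)} .$$

The first lemma rests on a classical invariance of the Cauchy distribution (Pitman and Williams, 1967).

**Lemma 1.** (a) $E|\ell_\theta(x)|^\alpha$ equals $1$ for $|x|\le T$ and is at most $C(1+|x|)$ for all $x$. The slope satisfies $e^{-1/3}\le E|\ell_\theta'|^\alpha\le C$.

(b) Let $\rho(x,x')=E|\ell_\theta(x)\ell_\theta(x')|^{\alpha/2}$. For independent standard normal $N$ and $N'$,

$$E\big[\rho(N,N');\ |N|,|N'|\le T\big]\le1-c\alpha^2/T .$$

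*Proof.* The variable $z=\tan(\theta/2)$ is standard Cauchy, and

$$b\,\ell_\theta(x)=F(z):=\tfrac12\{(1+x/T)z-(1-x/T)/z\}.$$

For $|x|\le T$, $F$ maps the upper half-plane into itself and fixes $i$. The Poisson formula gives $Ee^{i\xi F(z)}=e^{-\xi}$ for $\xi>0$, so $F(z)$ is standard Cauchy. This proves the equality in (a). The bounds follow from $b^\alpha\le E|\sin\theta|^{-\alpha}\le C$.

For $|x|,|x'|\le T$, part (a) gives

$$1-\rho(x,x')=\tfrac12E\big(|\ell_\theta(x)|^{\alpha/2}-|\ell_\theta(x')|^{\alpha/2}\big)^2\ge0 .$$

The root $T\cos\theta$ of $\ell_\theta$ lies in $[0,1]$ with probability at least $1/(\pi T)$. If it does, and if $x\in[0,1]$ and $x'\in[3,4]$, the square is at least $(bT)^{-\alpha}(2^{\alpha/2}-1)^2\ge c\alpha^2$. This proves (b). ∎

Next we use the series representation of stable variables (LePage et al., 1981). Let $\Gamma_1,\Gamma_2,\dots$ be a Poisson process of rate $5$ on $(0,\infty)$. Give its points independent marks $N_a\sim N(0,1)$ and $\boldsymbol\theta_a$ uniform on $(-\pi,\pi)^s$. For a function $v$ with $\|v\|:=E|v(\boldsymbol\theta)|^\alpha<\infty$, put

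$$S(v)=\sum_a\Gamma_a^{-1/\alpha}N_a\,v(\boldsymbol\theta_a).$$

**Lemma 2.** The series converges absolutely almost surely, and the following hold.

(a) $E\min\{1,|S(v)|\}\le C\|v\|$, and hence $P\{|S(v)|>y\}\le C\|v\|y^{-\alpha}$.

(b) $Ee^{i\xi S(v)}=\exp(-5\kappa_\alpha\|v\||\xi|^\alpha)$, where $\kappa_\alpha\to1$ as $\alpha\to0$.

(c) If $\Psi:\mathbb R\to[0,1]$ is 1-Lipschitz, then

$$|\operatorname{Cov}\{\Psi(S(v)),\Psi(S(v'))\}|\le CE|v(\boldsymbol\theta)v'(\boldsymbol\theta)|^{\alpha/2}.$$

*Proof.* Campbell's formula gives

$$E\sum_a\min\{1,\Gamma_a^{-1/\alpha}|N_av(\boldsymbol\theta_a)|\}=\frac{5E|N|^\alpha\|v\|}{1-\alpha},$$

which proves convergence and (a). Its exponential form gives (b), with $\kappa_\alpha=\Gamma(1-\alpha)\cos(\pi\alpha/2)E|N|^\alpha$.

For (c), let $D=\{|v|\ge|v'|\}$. The variables $S(v1_D)$ and $S(v'1_{D^c})$ are independent, because they use disjoint parts of the marked process. By (a), substituting them for $S(v)$ and $S(v')$ changes the covariance by at most $C(\|v1_{D^c}\|+\|v'1_D\|)\le CE|vv'|^{\alpha/2}$. ∎

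*Proof of Theorem 1.* Independently of $(X,\epsilon)$, define

$$f(x)=S(w_x),\qquad w_x(\boldsymbol\theta)=\prod_{j=1}^s\ell_{\theta_j}(x_j).$$

Since $S$ is linear, $f$ is a random multilinear polynomial. By Lemmas 1(a) and 2(b), $f(x)$ has the same distribution as $f(0)$ for every $x$ in the cube $[-T,T]^s$. Expectations below include the randomness of $f$.

Fix $\mathcal A\subset\mathcal G$ with $|\mathcal A|\le\sqrt s$, and let $\Psi$ be as in Lemma 2(c). We claim that

$$E\Big(E\{\Psi(f(X))\mid f,X_{\mathcal A}\}-E\Psi(f(0))\Big)^2\le e^{-cL}. \tag{3}$$

Let $X'$ agree with $X$ on $\mathcal A$ and be an independent copy elsewhere, and put $\mu=E\Psi(f(0))$. The left side of (3) equals $E[\{\Psi(f(X))-\mu\}\{\Psi(f(X'))-\mu\}]$. When both points lie in the cube, the conditional expectation given $(X,X')$ is a covariance, which is at most $C\prod_{j\notin\mathcal A}\rho(X_j,X_j')$. The total is therefore at most

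$$C(1-c\alpha^2/T)^{s-\sqrt s}+Cse^{-T^2/2},$$

which proves (3). The same argument applies to $\partial f/\partial x_j$, in which the $j$th factor of $w_x$ is replaced by its slope.

*Part (a).* Let $U$ be the value of $\partial f/\partial x_j$ at $0$. By Lemmas 1(a) and 2(b),

$$P(|U|\le6)\le e^{1/2}Ee^{-U^2/72}\le e^{1/2}E\exp\big(-5\kappa_\alpha e^{-1/3}|N/6|^\alpha\big).$$

As $s\to\infty$, the right side tends to $\exp(1/2-5e^{-1/3})<0.05$. Apply (3) to $\partial f/\partial x_j$, with $\mathcal A=\emptyset$ and $\Psi(y)=\min\{1,(|y|-5)_+\}$. By Chebyshev's inequality, with probability tending to one, $P(|g_j|\ge5\mid f)\ge0.9$ for all $j$.

For such an $f$, any interval of length $2$ contains $f(X)$ with probability at most $0.1+2/(5\sqrt{2\pi})<1/2$. The interquartile range therefore exceeds $2$, and Condition 1 holds.

*Part (b).* Let $V=\operatorname{arsinh}Y$, and let $r$ be its conditional density given $(f,X_{\mathcal A})$. We first show that $r$ is regular.

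Fix $j\in\mathcal G\setminus\mathcal A$, write $f(X)=h+gX_j$, and put $R=|h/g|$. Given $X$ and all $(\Gamma_a,\boldsymbol\theta_a)$, the variables $g$ and $h$ are centered normal. Their conditional variances satisfy $\operatorname{Var}h\le T^2\operatorname{Var}g$, because every root $T\cos\theta$ lies in $[-T,T]$. Hölder's inequality with exponents $3$ and $3/2$ then gives $ER^{1/2}\le C\sqrt T$.

Given $f$ and all predictors except $X_j$, we have $Y\sim N(h,\tau^2)$ with $\tau^2=1+g^2$. The corresponding density of $V$ at $v$ is

$$\phi(z)\{\tau^{-2}+(z+h/\tau)^2\}^{1/2},\qquad z=(\sinh v-h)/\tau .$$

Its supremum and its total variation are at most $C(1+R)$. Let $1/\Delta$ be an integer, and let a bar denote averaging over each bin $[i\Delta,(i+1)\Delta)$. Since $r$ is a mixture of these densities, convexity yields

$$E\|r-\bar r\|_1\le E\min\{2,C\Delta(1+R)\}\le C\sqrt{\Delta T},\qquad E\!\int r^{3/2}\le C\sqrt T. \tag{4}$$

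Lemmas 1(a) and 2(a) give $E|Y|^{\alpha/2}\le C^s$. By Jensen's inequality, $E|V|\le Cs/\alpha\le s^2$. The same bound holds for $\operatorname{arsinh}\{f(0)+\epsilon\}$, whose density we call $q_0$.

For each bin $J\subset[-1/\Delta,1/\Delta]$, apply (3) with $\Psi(y)=P\{\operatorname{arsinh}(y+\epsilon)\in J\}$. Markov's inequality controls the remaining bins, so

$$E\|\bar r-\bar q_0\|_1\le2\Delta^{-2}e^{-cL}+2\Delta s^2 .$$

Choose $1/\Delta=\lceil e^{c_1L}\rceil$ with a small constant $c_1>0$, and set

$$q(v)=(1-\Delta)\bar q_0(v)+\frac{\Delta}{\pi(1+v^2)}.$$

Together with (4), this gives $E\|r-q\|_1\le e^{-cL}$. Moreover,

$$E\Big(1+\log_+\frac{r(V)}{q(V)}\Big)^2\le C\Big(E\!\int r^{3/2}+L^2+E|V|\Big)\le Cs^2 .$$

For each $f$, the information $I(X_{\mathcal A};Y)$ is at most $E[\log\{r(V)/q(V)\}\mid f]$. The inequality $\log x\le(1-1/x)_+(1+\log_+x)$ and the Cauchy–Schwarz inequality now give

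$$E\,I(X_{\mathcal A};Y)\le Cs\,(E\|r-q\|_1)^{1/2}\le e^{-cL}.$$

There are at most $(s+1)^{\sqrt s}=e^{o(L)}$ choices of $\mathcal A$, and predictors outside $\mathcal G$ add no information. By Markov's inequality, (b) holds with probability tending to one. Hence some realization of $f$ satisfies both (a) and (b). ∎

### A.2 Proof of Theorem 2

We need two lemmas about a single affine function. Define

$$\psi_a(y)=\frac{(1+y^2)^{a/2}-1}{a}\quad(a\ne0),\qquad\psi_0(y)=\tfrac12\log(1+y^2).$$

If $R=|h|+T|g|>0$ and $t$ is uniform on $[-T,T]$, then

$$P(|h+gt|\le zR)\le4z\qquad(z>0). \tag{5}$$

This is immediate when $T|g|\ge R/4$. Otherwise $|h+gt|>R/2$ throughout the interval.

**Lemma 3.** For $0\le\alpha\le3/4$ and $T\ge2$, there is a function $\eta$ on $[-T,T]$ with $\int\eta=0$ and $\sup(|\eta|+|\eta'|)+\int|\eta|\le C$ such that, for all real $g$ and $h$,

$$\int_{-T}^T\eta(t)\psi_\alpha(h+gt)\,dt\ \ge\ \frac{c\,g^2}{1+g^2+h^2}-\frac{C\min(R^2,R^\alpha)}{T^{1+\alpha}},\qquad R=|h|+T|g|.$$

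*Proof.* We may assume that $g\neq0$. For $|a|\le3/4$, let $U_a$ have density proportional to $(1+x^2)^{-1-a/2}$. These are the Poisson kernels of Caffarelli and Silvestre (2007). We can write $U_a=N/\sqrt{2\gamma}$, where $\gamma$ is an independent gamma variable with shape $(1+a)/2$. The characteristic function of $U_a$ is therefore $k_a(\xi)=Ee^{-\xi^2/(4\gamma)}$, which decays faster than any power.

Substituting $\gamma=\xi^2/(4\lambda)$ and integrating over $\xi$ first, we obtain

$$\int_{\mathbb R}\frac{1-\cos\xi y}{|\xi|^{1+a}}k_a(\xi)\,d\xi=\frac{2^{-a}\sqrt\pi}{\Gamma(\frac{1+a}2)}\int_0^\infty\frac{(1-e^{-\lambda y^2})e^{-\lambda}}{\lambda^{1+a/2}}\,d\lambda=\frac{\psi_a(y)}{b_a}. \tag{6}$$

The last integral equals $2\Gamma(1-a/2)\psi_a(y)$, as differentiation in $y$ shows. In particular $c\le b_a\le C$.

Put

$$\eta_0(t)=-\psi_{-\alpha}''(t)=\{(1+\alpha)t^2-1\}(1+t^2)^{-2-\alpha/2}.$$

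This function is even, has integral zero and is positive for $|t|>1$. By (6), its Fourier transform is $-2\pi b_{-\alpha}|\xi|^{1+\alpha}k_{-\alpha}(\xi)$. Using (6) again, with Fubini's theorem,

$$\int_{\mathbb R}\eta_0(t)\psi_\alpha(h+gt)\,dt=2\pi b_\alpha b_{-\alpha}|g|^{1+\alpha}\int_{\mathbb R}\cos(\xi h)k_\alpha(\xi)k_{-\alpha}(g\xi)\,d\xi .$$

The last integral is $2\pi$ times the density at $h$ of the independent sum $U_\alpha+gU_{-\alpha}$. Restricting to $|U_\alpha|\le1$ shows that this density is at least $c|g|^{1-\alpha}/(1+g^2+h^2)$. Hence

$$\int_{\mathbb R}\eta_0(t)\psi_\alpha(h+gt)\,dt\ge\frac{cg^2}{1+g^2+h^2}. \tag{7}$$

On $[-T,T]$, set $\eta=\eta_0+(2T)^{-1}\int_{|t|>T}\eta_0$. This function has integral zero and satisfies the stated bounds.

Suppose that $R\le1$. Since $\eta$ is even and $|\psi_\alpha''|\le1$, Taylor's formula gives

$$\Big|\int\eta(t)\psi_\alpha(h+gt)\,dt\Big|\le g^2\int t^2|\eta(t)|\,dt\le Cg^2T^{1-\alpha}\le CR^2T^{-1-\alpha}.$$

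Also $g^2\le R^2T^{-2}$, so the lemma holds in this case.

Suppose that $R>1$. The integral in (7) minus the integral in the lemma equals

$$\int_{|t|>T}\eta_0(t)\,\frac1{2T}\int_{-T}^T\{\psi_\alpha(h+gt)-\psi_\alpha(h+gt')\}\,dt'\,dt. \tag{8}$$

With $z=2R|t|/T$, the expression in braces is at most $z^\alpha\log_+(z/|h+gt'|)$. By (5), its average over $t'$ is at most $C(R|t|/T)^\alpha\{1+\log(|t|/T)\}$. Since $0<\eta_0(t)\le2|t|^{-2-\alpha}$ for $|t|>T$, the quantity (8) is at most $CR^\alpha T^{-1-\alpha}$. ∎

For $F\ge0$, write $\operatorname{Ent}F=E(F\log F)-EF\log EF$.

**Lemma 4.** Let $W>0$ and $G(y)=\min(1,W^{-1}\log_+|y|)$. Then

$$\operatorname{Ent}\{G(h+gN)^2\}\le\frac{C}{W^2}\,\frac{g^2}{1+g^2+h^2}.$$

*Proof.* Let $F\ge0$ and $a\ge0$. Put $d=\|F-a\|_4$, which we may assume positive, and $a'=\max(a,d)$. Then $\|F-a'\|_4\le2d$. The variational formula for entropy and the inequality $x\log x-x+1\le(x-1)^2$ give

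$$\operatorname{Ent}(F^2)\le\frac{E(F^2-a'^2)^2}{a'^2}\le8E(F-a')^2+\frac{2E(F-a')^4}{a'^2}\le64d^2 .$$

Take $F=G(h+gN)$ and $z=|h|+|g|$. If $z\le2$, choose $a=G(h)$. Then $d\le C|g|/W$, which suffices.

If $z>2$, choose $a=G(z)$ and put $\kappa=|g|/z$. Then $Wd\le\big\|\log|1+\kappa(N-1)|\big\|_4$. On the event $\kappa|N-1|\le1/2$, the logarithm is at most $2\kappa|N-1|$ in absolute value. The complementary event has probability at most $C\kappa^8$. The eighth moment of the logarithm is bounded, because the density of $1+\kappa(N-1)$ on $[-1/4,1/4]$ is bounded uniformly in $\kappa\le1$. The Cauchy–Schwarz inequality now gives $Wd\le C\kappa$. ∎

*Proof of Theorem 2.* Let $A\ge1$ be a large constant, and now put $L=AL_s$ and $T=\sqrt L$. The constants $c$ and $C$ will not depend on $A$, although $s_0$ will. Suppose that $K_j\le\delta:=e^{-12L}$ for every $j$. We derive a contradiction. Shifting and rescaling $Y$ preserve the hypotheses, so we take $m=0$ in Condition 1.

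*Step 1: consequences of near independence.* Hoeffding's covariance identity states that

$$\operatorname{Cov}\{a(X_j),b(Y)\}=\iint\{P(X_j\le t,Y\le y)-\Phi(t)P(Y\le y)\}\,da(t)\,db(y).$$

The integrand is bounded in absolute value by $\min(\delta,e^{-t^2/2})\le\sqrt\delta\,e^{-t^2/4}$. Let $b$ be a continuous nondecreasing function of $|y|$ with $0\le b\le e^L$. Let $\zeta$ satisfy $|\zeta|+|\zeta'|\le C$ on $[-T,T]$. Take first $a(t)=t^2$, and then $a=(\zeta/\phi)1_{[-T,T]}$, whose total variation is at most $Ce^L$. This gives

$$|E(X_j^2-1)b(Y)|+\Big|E\!\int_{-T}^T\zeta(t)b(h_j+g_jt)\,dt-Eb(Y)\!\int_{-T}^T\zeta\Big|\le Ce^{-5L}. \tag{9}$$

*Step 2: choice of scale.* Let $u(y)=P(|Y|>y)$. This function is continuous and $u(0)=1$, because a nonconstant polynomial of normal variables has no atoms. Given $(g_j,h_j)$, we have $|Y|\ge|h_j|+|g_j|$ with probability at least $\Phi(-1)$. Therefore

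$$P(|h_j|+|g_j|>y)\le Cu(y). \tag{10}$$

We slide a barrier until it touches $u$. Define $D$ by $D(0)=0$ and

$$D'(l)=\min\{3/2,\ (5/2-l/L)_+\}.$$

Then $D(L)=3L/2$ and $D(\infty)<3L$. The maximum $\max_lu(e^l)e^{D(l-\tau)}$ is attained and is continuous in $\tau$. It tends to $0$ as $\tau\to\infty$ and to $e^{D(\infty)}>1$ as $\tau\to-\infty$.

Choose $\tau$ so that the maximum equals $1$. Rescale $Y$, shifting $\tau$ accordingly, so that the maximum is attained at $l=0$. Put

$$B(l)=e^{-D(l-\tau)},\qquad u_1=u(1)=B(0)\ge e^{-3L},\qquad\beta=D'(-\tau).$$

For all $l$ and all $z\ge0$,

$$u(e^l)\le B(l)\le u_1e^{-\beta l+l^2/(2L)},\qquad B(l-z)\le e^{3z/2}B(l). \tag{11}$$

*Step 3: the case $\beta=3/2$.* Put $y_*=e^{L/4}$ and $b(y)=\{1+\min(y^2,y_*^2)\}^{1/2}$, and let $\Omega_j=\{|h_j|+s|g_j|\le y_*\}$. By (10) and (11),

$$y_*P(\Omega_j^c)\le Cy_*u(y_*/s)\le Cs^2u_1e^{-3L/32}.$$

Write $E_j$ and $\operatorname{Var}_j$ for integration over $X_j$ alone. On $\Omega_j$, the truncation in $b$ matters only when $|X_j|>s$. Gaussian integration by parts thus gives

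$$E_j(X_j^2-1)b(Y)\ge g_j^2E_j(1+Y^2)^{-3/2}-Cy_*e^{-s^2/4}\quad\text{on }\Omega_j .$$

Off $\Omega_j$, the left side is at least $-2y_*$.

Let $\chi(y)=\max\{-1,\min(y,1)\}$. By the Gaussian Poincaré inequality,

$$\operatorname{Var}_j\chi(Y)\le\min\{1,\ 3g_j^2E_j(1+Y^2)^{-3/2}\}.$$

Combining these bounds with (9) and the Efron–Stein inequality, we obtain

$$E\operatorname{Var}\{\chi(Y)\mid\epsilon\}\le\sum_{j=1}^sE\operatorname{Var}_j\chi(Y)\le Cs^3u_1e^{-3L/32}. \tag{12}$$

The left side equals $\frac12E\{\chi(Y)-\chi(Y')\}^2$, where $Y'=f(X')+\sigma\epsilon$ and $X'$ is an independent copy of $X$. We bound it from below using Condition 1.

If $\sigma\ge1/s$, the event $\{|\epsilon|\le1/2,\ f(X)\ge\sigma,\ f(X')\le-\sigma\}$ has probability at least $c$. On it, $|\chi(Y)-\chi(Y')|\ge1/s$.

If $\sigma<1/s$, then $P(|Y|>1,\ |\sigma\epsilon|\le1/2)\ge u_1-2e^{-s^2/8}\ge u_1/2$. Given this event, $Yf(X')\le0$ with probability at least $1/4$, and then $|\chi(Y)-\chi(Y')|\ge1/2$.

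In both cases the left side of (12) is at least $cu_1/s^2$, a contradiction for large $s$.

*Step 4: the case $\beta<3/2$.* Now $-\tau>L$, so $u_1\le e^{-3L/2}$. Define

$$(\alpha,W,y_*)=\begin{cases}(\beta/2,\ 1/\beta,\ e^{\beta L/2})&\text{if }\beta\ge1/\log s,\\ (0,\ \log s,\ e^{s^2})&\text{if }\beta<1/\log s,\end{cases}$$

and put $M=e^{-W}$. In both cases $\beta W\le1$ and $2/3\le W\le\log s$. By (11), $u(M)\le B(-W)\le Cu_1$.

Let $R_j=|h_j|+T|g_j|$ and $\omega(z)=\min(z^2,z^\alpha)$, and set

$$b_1(y)=\psi_\alpha\{\min(|y|,y_*)/M\},\qquad b_2(y)=\omega\{\min(|y|,y_*)/M\}.$$

These functions are bounded by $Ce^{\beta^2L/4}\log s$ when $\alpha>0$, and by $2s^2$ when $\alpha=0$. Thus (9) applies to both. We claim that

$$(1+\sup b_1)P(R_j>y_*)\le u_1/s,\qquad Eb_2(Y)\le Cu_1. \tag{13}$$

By (10), $P(R_j>y_*)\le Cu(y_*/T)$. When $\alpha>0$, (11) bounds this by $CT^2u_1e^{-3\beta^2L/8}$. The first claim follows because $\beta^2L\ge L/\log^2s$.

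When $\alpha=0$, we use the inequality of Carbery and Wright (2001): a nonzero polynomial $Q$ of degree at most $s$ in independent normal variables satisfies $P(|Q|\le z\|Q\|_2)\le Csz^{1/s}$. Since $P(|Y|\le1)\ge1/2$, it gives $\|Y\|_2\le(Cs)^s$. Chebyshev's inequality yields $u(y_*/T)\le e^{-s^2}$, and the first claim follows again.

For the second claim, write

$$Eb_2(Y)=\int_{-\infty}^{-W}2e^{2(l+W)}u(e^l)\,dl+\int_{-W}^{\log y_*}\alpha e^{\alpha(l+W)}u(e^l)\,dl .$$

By (11), the first integral is at most $4B(-W)$. The second vanishes if $\alpha=0$. Otherwise $\alpha W=1/2$, and $u(e^l)$ is at most $Cu_1$ on $[-W,0]$ and at most $u_1e^{-3\beta l/4}$ on $[0,\beta L/2]$. The second integral is then at most $Cu_1$, which proves (13).

By (5), at least half of the points $t\in[-T,T]$ satisfy $|h_j+g_jt|\ge R_j/8$. Hence (9) with $\zeta=1/(2T)$, together with (13), gives

$$E[\omega(R_j/M);\ R_j\le y_*]\le Cu_1 .$$

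Apply Lemma 3 to $(g_j/M,h_j/M)$ on the event $R_j\le y_*$, and use (13) on its complement. Since $\int\eta=0$, (9) shows that $E\int\eta(t)b_1(h_j+g_jt)\,dt\le Ce^{-5L}$. As $1/s\le T^{-2}$, we conclude that

$$E\,\frac{g_j^2}{M^2+g_j^2+h_j^2}\le\frac{Cu_1}{T^{1+\alpha}}. \tag{14}$$

The noise is negligible at this scale. If $\sigma>0$, then $u(\sigma/2)\ge1/2$, so $\sigma/2<1$. Now (11) gives $1/2\le u_1(\sigma/2)^{-3/2}$, whence $\sigma^2/M^2\le Cs^2u_1^{4/3}\le u_1$.

Entropy is at most the sum of the expected entropies in the separate independent coordinates (Boucheron et al., 2013, Chapter 4). Apply this to $X_1,\dots,X_s,\epsilon$, using Lemma 4 in each coordinate. By (14),

$$\operatorname{Ent}\{G(Y/M)^2\}\le C\Big(\frac{s}{W^2T^{1+\alpha}}+1\Big)u_1 .$$

On the other hand, Jensen's inequality gives $\operatorname{Ent}F\ge EF\,\log\{1/P(F>0)\}$. The function $G(Y/M)$ equals $1$ when $|Y|\ge1$ and vanishes when $|Y|\le M$. Therefore

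$$\operatorname{Ent}\{G(Y/M)^2\}\ge u_1\log\{1/u(M)\}\ge u_1(3L/2-C).$$

Since $L=T^2$, the two bounds imply $T^3\le CsW^{-2}T^{-\alpha}$.

Finally, $W^{-2}T^{-\alpha}\le C/\log^2s$. This is immediate when $\alpha=0$. Otherwise it follows from $\beta^2T^{-\beta/2}\le C/\log^2T$ and $T\ge s^{1/4}$. Since $T^3=A^{3/2}s/\log^2s$, we obtain $A^{3/2}\le C$, which is false for a sufficiently large $A$. ∎

### A.3 Proof of Theorem 3

(a) We may assume that the rule takes exactly $d$ steps, and that ties are broken by independent uniform variables attached to each tuple at each step.

For a nonempty $\mathcal B\subset\mathcal G$ with $|\mathcal B|\le k$, run the rule on the columns in $\mathcal B\cup\mathcal G^c$ only. Let $\Omega_{\mathcal B}$ be the event that this run admits a tuple containing $\mathcal B$. Suppose that, in the full run, the first admitted tuple that meets $\mathcal G$ meets it in $\mathcal B$. The two runs then agree through that step, so $\Omega_{\mathcal B}$ occurs.

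Suppose that the rule admits a relevant predictor with probability greater than $1/4$. Since $\sum_{\mathcal B\ne\emptyset}(2s)^{-|\mathcal B|}\le e^{1/2}-1<1$, some $\mathcal B$ satisfies

$$a:=P(\Omega_{\mathcal B})\ge\tfrac14(2s)^{-|\mathcal B|}.$$

Now replace the columns in $\mathcal B$ by normal columns independent of the responses. All columns in the restricted run become exchangeable, so each admitted tuple is uniformly distributed. The probability of $\Omega_{\mathcal B}$ becomes some $a_0\le d\{k/(p-s)\}^{|\mathcal B|}$. Hence

$$\frac a{a_0}\ge\frac{p-s}{8skd}\ge\frac{p^{1/8}}{16}.$$

The Kullback–Leibler divergence between the two laws of the restricted data is $nI(X_{\mathcal B};Y)$. By the data processing inequality,

$$nI(X_{\mathcal B};Y)\ge a\{\log(a/a_0)-1\}\ge c(2s)^{-\sqrt s}\log p .$$

Since $\sqrt s\log s=o(L_s)$, Theorem 1(b) forces $n>e^{cL_s}\log p$.

(b) Let $F_{n,j}$ be the empirical distribution function of $(X_j,Y)$, and let $F_j$ be the true one. The sample value of $K_j$ is

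$$\hat K_j=\sup_{t,y}|F_{n,j}(t,y)-\Phi(t)F_{n,j}(\infty,y)|,$$

so $|\hat K_j-K_j|\le2\sup|F_{n,j}-F_j|$. Kiefer and Wolfowitz (1958) proved that $P(\sup|F_{n,j}-F_j|>z)\le Ce^{-cnz^2}$.

By Theorem 2 and a union bound, when $n\ge e^{CL_s}\log p$, all $p$ estimation errors are below $\frac13\max_jK_j$ with probability at least $1-1/p$. On that event the maximizer of $\hat K_j$ has $K_j>0$, so it is relevant.

(c) For each ordered $s$-tuple $\pi$ of distinct predictors, compute the fraction of observations with $|Y-f(X_\pi)|\le1$, and choose a maximizer. For the true tuple, the expected fraction is $P(|N|\le1)>0.68$.

Suppose that $\pi$ omits some $j\in\mathcal G$. Given all predictors except $X_j$, the residual is normal with variance $1+g_j^2$. By Theorem 1(a), the expected fraction is at most $0.1+2/(5\sqrt{2\pi})<0.26$. Hoeffding's inequality and a union bound over at most $p^s$ tuples complete the proof. ∎
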